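# Small DAGs for Multiclass Classification Must Be Deep

Claude

*Autonomous unpublished manuscript*

## Abstract

The Decision DAG of Platt, Cristianini and Shawe-Taylor evaluates an $N$-class linear classifier with $N-1$ hyperplane tests and about $N^2/2$ nodes. We prove that no DAG of polynomial size does substantially better. This holds even in polylogarithmic dimension, where polylogarithmically many tests suffice if the size is unrestricted. For every $k$ we construct a classifier in dimension $d=(k\log N)^{O(1)}$ for which any DAG of size $S$ and depth $T$ satisfies $T\,S^{1/k}\ge N/d$. The bound is unconditional, allows arbitrary hyperplanes and wiring, and holds for DAGs that are right only a constant fraction of the time. Thus either the depth is $\Omega(N/d)$ or the size is $\exp(d^{\Omega(1)})$. This establishes the curse of dimensionality for exact nearest neighbor search in the model of branching programs with hyperplane tests.

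## 1 Introduction

When the number of classes $N$ is large, the time needed to evaluate a classifier becomes a central concern. Naming a class takes only $\log N$ bits, so one may hope to reach it after polylogarithmically many two-class decisions. We ask whether a classifier of reasonable size can do so.

Platt, Cristianini and Shawe-Taylor [17] introduced the Decision Directed Acyclic Graph (DDAG). It holds one hyperplane for each pair of classes and discards one class per test. The graph is small because different evaluation paths merge, but each path has $N-1$ tests. Later methods, such as that of Choromanska and Langford [7], aim at logarithmic depth, with guarantees that rest on an assumption that good splits exist.

Depth alone is no obstacle. Meiser [14], and Kane, Lovett and Moran [12], give trees that locate a point among polynomially many hyperplanes in $\mathbb R^d$ with $\mathrm{poly}(d)\log N$ tests. These trees are exponentially large in $d$. The belief that fast queries require such growth is known in nearest neighbor search as the curse of dimensionality [11].

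The evidence for this belief does not cover DAGs. Pătraşcu [15] proves a strong size bound for decision trees solving partial match, but the argument uses the fact that a node of a tree determines the path to it. Erickson's tradeoffs [9] concern partition graphs, which describe recursive decompositions of space. The bounds for cell-probe structures [1] and for branching programs that read coordinates [2] are at most slightly superlinear in $d$. Nearly linear bounds in $N$ are known under the unproved Orthogonal Vectors Hypothesis (see [4]). To our knowledge, it has remained possible that merging paths gives polynomial size and polylogarithmic depth together.

Section 2 defines the model. Section 3 states the lower bound, together with two upper bounds that show the roles of dimension and margin. Section 4 describes the hard classification problem, and Section 5 compares the result with earlier work. The Appendix contains the proof of the lower bound.

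## 2 Perceptron DAGs

Logarithms are to base 2. A *linear machine* has one weight vector $w_a\in\mathbb R^d$ per class. A class $a$ is *correct* for an input $x$ if it maximizes $\langle w_a,x\rangle$. If the weights lie in $\{\pm1\}^d$, this says that $w_a$ is a Euclidean nearest neighbor of $x$.

**Definition 1** Perceptron DAGs. *A Perceptron DAG is a finite rooted directed acyclic graph whose leaves are labeled by classes. Every other node carries a test $\langle u,x\rangle\ge c$, with arbitrary $u\in\mathbb R^d$ and $c\in\mathbb R$, and has one outgoing edge for each outcome. An input determines an evaluation path from the root to a leaf, whose label is the output. The size $S$ is the number of nodes. The depth $T$ is the largest number of nodes on an evaluation path, counting the leaf.*

The DDAG is the triangular special case. With the hyperplanes $w_a-w_b$ at its nodes, it evaluates any linear machine with $S=N(N+1)/2$ and $T=N$. The definition also includes label trees with linear splits, and greedy search on a neighborhood graph by distance comparisons.

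More generally, consider an algorithm that examines $x$ only through hyperplane tests and keeps $s$ bits of memory between tests. If it makes fewer than $T$ tests, it is a Perceptron DAG of size at most $T2^s+N$. Its preprocessing, read-only storage and computation between tests may all be unlimited.

## 3 Analysis of Evaluation Time

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $n\ge9$ and $k\ge1$ be integers, let $N=2^n$, and let $d\ge(kn)^C$. There is an $N$-class linear machine with weights in $\{\pm1\}^d$ such that, for every integer $S\ge 1$, some distribution on inputs satisfies the following. For every Perceptron DAG of size at most $S$, with probability at least $9/10$, either the output is incorrect or the evaluation path has at least*

$$\frac{N}{d\,S^{1/k}}$$

*nodes. The inputs have integer coordinates of $d^{O(1)}$ bits.*

**Proof**: see Appendix. □

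The distribution does not depend on the DAG, so the theorem also applies to randomized DAGs. Taking $\alpha=1/(2C)$ and $k=\lfloor d^\alpha\rfloor$ gives the following.

**Corollary 2** *There is a constant $\alpha>0$ such that, for $N=2^n\ge2^9$ and $d\ge(\log N)^{1/\alpha}$, some $N$-class linear machine in $\mathbb R^d$ can be evaluated only by Perceptron DAGs with*

$$S\ \ge\ \Big(\frac{N}{dT}\Big)^{\lfloor d^\alpha\rfloor}.$$

*In particular, $T\le N/(2d)$ implies $S\ge2^{\lfloor d^\alpha\rfloor}$, and $S\le N^c$ implies $T\ge N/(2^cd)$.*

So, in a fixed polylogarithmic dimension, the depth of the DDAG is optimal up to a polylogarithmic factor among all DAGs of polynomial size. A direct consequence of [12] shows that the tradeoff has the right form, apart from the powers of $d$.

**Theorem 3** *Let $d\ge2$ and $2\le g\le N$. Every linear machine with weights in $\{\pm1\}^d$ is evaluated by a Perceptron DAG of depth $O((N/g)\,d\log d\log g)$ and size $N^2g^{O(d\log d)}$.*

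**Proof**: Let $\mathcal H\subset\mathbb Z^d$ have entries bounded in absolute value by $w$. By [12, Corollary 1.9], a decision tree finds the signs of all $\langle h,x\rangle$, $h\in\mathcal H$, using $O(d\log(dw)\log|\mathcal H|)$ sign queries from $\mathcal H\cup(\mathcal H-\mathcal H)$. Apply this to the differences of at most $g+1$ weight vectors. It gives a tree of depth $O(d\log d\log g)$ that finds the best of those classes. Process the classes in groups of $g$, with one tree for each pair of a group and a current best class. □

For $g=N$, the tree has depth $O(d\log d\log N)$ and uses at most $N^4$ distinct hyperplanes. Hence Theorem 1 cannot be proved by counting tests or two-class classifiers. The proof must use the fact that a small DAG forgets the outcomes of its tests.

The classes in Theorem 1 are pairwise separable once ties are broken by a fixed order, but their margins may be as small as $2^{-\mathrm{poly}(d)}$ times the radius of the data. Small margins are unavoidable. The next bound uses random hyperplanes [5] and the standard linear estimator from one-bit measurements [16].

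**Theorem 4** *Suppose a distribution of labeled examples is supported in a ball of radius $R$, and every two of its $N\ge2$ classes are separated by a hyperplane with margin $\gamma$. For every integer $r\ge1$ and $\eta>0$, some Perceptron DAG has error at most $\eta$, size at most $2^rN^2$, and depth at most $r+1+2\lambda$, where*

$$\lambda=\frac N\eta\exp\Big(-\frac{r\gamma^2}{4\pi R^2}\Big).$$

**Proof**: Take the ball to be the unit ball, and let $\bar x$ be $(x,1)$ normalized. There are unit vectors $u_{ab}=-u_{ba}$ with $c=\langle u_{ab},\bar x\rangle\ge\gamma/2$ for $x$ in class $a$. Draw standard Gaussian vectors $z_1,\dots,z_r$. A tree making $r$ tests determines $\hat x=\sum_i\mathrm{sign}\langle z_i,\bar x\rangle\,z_i$.

Say that $a$ loses to $b$ if $\langle u_{ab},\hat x\rangle\le0$. This inner product is distributed as $\sum_i(c|\xi_i|+\sqrt{1-c^2}\,\xi_i')$, with independent standard normal $\xi_i,\xi_i'$. That sum is $\sqrt r$-Lipschitz and has mean $rc\sqrt{2/\pi}$. By Gaussian concentration, the true class loses to a given rival with probability at most $e^{-rc^2/\pi}$. By Markov's inequality, it has more than $\lambda$ losses with probability at most $\eta$. Fix vectors $z_i$ for which this bound holds over the examples.

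Every pair of classes produces a loss, so at most $2\lambda+1$ classes have at most $\lambda$ losses. Attach a DDAG on these classes to each leaf of the tree, using an arbitrary label if there are none. □

With a constant margin, size $N^3$ therefore allows depth $N^{1-\Omega(1)}$ in any dimension. Theorem 1 shows that separability and low dimension together do not allow this.

## 4 The hard classification problem

We view an input as a cost function $X$ on the classes, to be minimized. A test is then a linear functional of $X$ compared with a threshold.

The cost has two parts. A large *wall* drowns out the rest of the input, except for tests that depend on only $k$ class costs. Behind the wall is a sequence of *layers*, each of which eliminates about half of the classes. A small DAG cannot remember a layer, so its running time doubles with each one.

### The classifier

The classes are the strings $a\in\{0,1\}^n$. Put

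$$\beta=64kn^3,\qquad B=2(\beta+k),$$

and let $q$ be the least power of 2 with $q\ge6Bn^2$. Regard $a$ as the polynomial $a(u)=\sum_ia_iu^{i-1}$ over $\mathbb F_q$, and let $\Gamma(a)=\{(u,a(u)):u\in\mathbb F_q\}$ be its graph. Each graph has $q$ points, and two distinct graphs share fewer than $n$ points. For $z\in\mathbb F_q^2$, let $I_z(a)$ be the indicator of $z\in\Gamma(a)$.

Fix a circuit of two-input NAND gates, of size polynomial in $q$, that computes all products $I_z(a)I_{z'}(a)$ from $a$. Let $y_1,\dots,y_m:\{0,1\}^n\to\{0,1\}$ list its $n$ inputs and then its gates. For $\theta\in\mathbb C$, define a function $h(\theta)$ on the classes by interpolation: $h(\theta)$ is polynomial in $\theta$ of degree less than $m$, and

$$h(l)=y_l\qquad(l=1,\dots,m).$$

With products of functions taken pointwise, let

$$V=\mathrm{span}_{\mathbb C}\{h(\theta)^j:\ \theta\in\mathbb C,\ 0\le j\le2k\}.$$

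Each $h(\theta)^j$ has degree less than $2km$ in $\theta$. So $V$ is spanned by these functions with $\theta\in\{1,\dots,2km\}$. For such $\theta$ they are integer valued, because $h$ is integer valued at $m$ consecutive integers. By Lagrange's formula they are bounded in absolute value by $\Lambda=(2km)^{2km}$.

Write each of these functions, plus $\Lambda$, in binary, and recode each binary digit as $\pm1$. Together with the constant $b_1=1$, this gives functions

$$b_1,\dots,b_D:\{0,1\}^n\to\{\pm1\},\qquad D=(kn)^{O(1)}.$$

Their complex span contains $V$, and their real span contains every $y_l$.

Let $\Psi$ be the list of the $D^3$ products of three $b_i$'s. Let $\mathcal F$ be the real span of the products of four. Choose a basis $F_1,\dots,F_{d_0}$ of $\mathcal F$ among these products, so that $d_0\le D^4$. Fix $C$ large enough that

$$d\ \ge\ (kn)^C\ \ge\ 4\cdot10^7\,\beta D^5. \tag{1}$$

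The weights of the machine are $w_a=(-F_1(a),\dots,-F_{d_0}(a),1,\dots,1)$.

We present $X\in\mathcal F$ as an input by listing its coordinates in this basis, times a fixed positive constant, followed by zeros. The correct classes are then the minimizers of $X$. Each decision node $v$ tests $Q_v(X)\ge c_v$ for some linear functional $Q_v$ on $\mathcal F$.

### The inputs

We may assume $S\le(N/d)^k$, since otherwise Theorem 1 is trivial. Put

$$M=\big\lceil(100D^4S)^{1/k}\big\rceil,\qquad L=\Big\lfloor\log\frac N{800MD}\Big\rfloor,\qquad L'=L-\lceil\log(50\beta)\rceil.$$

Since $M\le200D^4S^{1/k}$, inequality (1) gives

$$2^{L'}\ \ge\ \frac N{160000\,\beta MD}\ \ge\ \frac N{dS^{1/k}}\ \ge\ 1. \tag{2}$$

Thus $0\le L'<L\le n$. Also put

$$p=\tfrac12\big(1-\tfrac1n\big),\qquad G=50S,\qquad H=(2MD^5)^{D^4},\qquad\varepsilon^{-1}=6(H+k)q^2G.$$

Make the following random choices independently.

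1. **The wall.** Draw $r_2,\dots,r_D$ uniformly from $\{1,\dots,M\}$. Let $-r_1$ be a most frequent value of $\sum_{i\ge2}r_ib_i$ over the classes, and let $f=\sum_{i\ge1}r_ib_i$. Then $|f|\le2MD$, and the zero set $Z$ of $f$ has at least $N/(2MD)$ elements.

2. **The layers.** Draw $R_1,\dots,R_L\subseteq\mathbb F_q^2$, omitting each point from each set independently with probability $p^{1/q}$. The *level* $\ell(a)$ is the largest $t\in\{0,\dots,L\}$ such that $\Gamma(a)$ misses $R_1,\dots,R_t$.

3. **The perturbations.** Draw $\sigma_\psi$ for $\psi\in\Psi$, and $\sigma_{t,z}$ for $1\le t\le L$ and $z\in\mathbb F_q^2$, uniformly from $\{1,\dots,G\}$.

The input is $X=X_0+Y$, where

$$X_0=\varepsilon^{-1}f^2+\sum_{\psi\in\Psi}\sigma_\psi f\psi,\qquad Y=\sum_{t=1}^L\varepsilon^tY_t,\qquad Y_t(a)=|\Gamma(a)\cap R_t|\sum_{z\in\Gamma(a)}\sigma_{t,z}.$$

Each $Y_t$ is a linear combination of the products $I_zI_{z'}$, and hence of the $y_l$. So $X\in\mathcal F$. Note also that $0\le Y_t\le q^2G$.

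The values of $\varepsilon^{-L}X$ are integers of $d^{O(1)}$ bits. Multiply further by the absolute value of a fixed nonzero $d_0\times d_0$ minor of the matrix $(F_i(a))$. By Cramer's rule, the coordinates of the input become integers of $d^{O(1)}$ bits.

## 5 Comparisons and Conclusions

Table 1 lists lower bounds on query time at polynomial size, for exact nearest neighbor search and related problems in polylogarithmic dimension.

| Model | Query time | Qualification |
|---|---|---|
| Cell probe [1] | $\Omega(d/\log N)$ | Hamming space |
| Branching programs [2] | slightly superlinear in $d$ | tests read coordinates |
| Decision trees [15] | $N^{1-\delta}$ | short predicates, no merging of paths |
| RAM, polynomial preprocessing [4] | $N^{1-\delta}$ | conditional |
| **Perceptron DAGs (Theorem 1)** | $\Omega(N/d)$ | arbitrary hyperplane tests |

Table 1: Lower bounds at polynomial size, for any fixed $\delta>0$.

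Several ingredients of the proof have precedents. Marsden, Sharan, Sidford and Valiant [13] use a dominant term to force queries into a hidden null space. Blanchard [3] uses nested layers to multiply the running time of an algorithm with small memory. Both works concern convex optimization. Layered hashing with limited independence appears in Chen, Jin, Williams and Wu [6]. The rounding in Lemma 6 is in the spirit of Frank and Tardos [10].

The main new tool is Lemma 5, which shows that a functional of low rank acts like a combination of few classes. Conclusions of this kind come from Prony's method and from the flat extension theorem of Curto and Fialkow [8]. Applied directly here, flat extension uses all monomials up to a degree that grows with $k$. We work along the single curve $h(\theta)$ and use the classical fact that a derivation annihilates idempotents. This keeps the dimension polynomial in $k$ and $n$.

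Theorem 1 is not a cell-probe or real RAM lower bound. The size of a DAG counts its working states, and the input is accessible only through hyperplane tests. The constant $C$ is large and has not been optimized. Nonlinear tests, constant dimension, and the best tradeoff at a given margin remain open.

Within the model, merging paths gives quadratic size at depth $N$. For the machines of Corollary 2, no choice of hyperplanes or wiring reduces that depth by a factor of $2d$ without size exponential in a power of $d$.

## 6 Appendix: Proof of Main Theorem

**Definition 2** *The rank of a linear functional $Q$ on $\mathcal F$ is the rank of the matrix $\big(Q(b_i\psi)\big)_{i\le D,\ \psi\in\Psi}$.*

**Lemma 5** *If $Q$ has rank at most $k$, there are a set $A$ of at most $k$ classes and nonzero reals $\mu_a$ such that*

$$Q(y_l)=\sum_{a\in A}\mu_a\,y_l(a)\qquad(l=1,\dots,m).$$

**Proof** Extend $Q$ complex linearly, and let

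$$K=\{g\in V:\ Q(g\psi)=0\text{ for all }\psi\in\Psi\}.$$

Then $\dim V/K\le k$. Since $V$ lies in the span of the $b_i$,

$$Q(g\,g_1g_2g_3)=0\qquad\text{for }g\in K\text{ and }g_1,g_2,g_3\in V. \tag{3}$$

*Step 1: a polynomial relation.* The images of $1,h(\theta),\dots,h(\theta)^k$ in $V/K$ are $k+1$ vectors of polynomials in $\theta$. They are linearly dependent over $\mathbb C(\theta)$. So there is a polynomial $P(\theta,\lambda)$, monic of degree at most $k$ in $\lambda$ and rational in $\theta$, such that

$$\rho(\theta):=P(\theta,h(\theta))\in K$$

for all but finitely many $\theta$. If $P=1$, then (3) shows that $Q$ vanishes on $V$, and we take $A=\emptyset$.

Otherwise, choose an open disc $\Omega$ that avoids the exceptional values and on which

$$P(\theta,\lambda)=\prod_{s=1}^{k'}(\lambda-\zeta_s(\theta))^{\nu_s},$$

with $k'\le k$ holomorphic roots that are distinct at every point of $\Omega$. Let $E_s(\theta,\lambda)$ be the polynomial in $\lambda$, of degree less than $\deg P$, that is $1$ modulo the $s$th factor and $0$ modulo the others. Its coefficients are holomorphic on $\Omega$, and

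$$\sum_sE_s=1,\qquad E_s^2-E_s=PU_s,\qquad(\lambda-\zeta_s)^kE_s=P\tilde U_s. \tag{4}$$

Here $U_s$ and $\tilde U_s$ have holomorphic coefficients and degree less than $k$ in $\lambda$.

*Step 2: the resulting decomposition of $Q$ does not depend on $\theta$.* Fix $s$, and write $e=E_s(\theta,h(\theta))$ and $u=U_s(\theta,h(\theta))$. Then $e^2-e=\rho u$. Differentiating in $\theta$ gives $(2e-1)e'=\rho'u+\rho u'$. Multiply by $2e-1$ and use $(2e-1)^2=1+4\rho u$ to obtain

$$e'=\rho'\,\big[(2e-1)u\big]+\rho\,\big[(2e-1)u'-4ue'\big].$$

Both brackets are linear combinations of the functions $h^j$ and $h^jh'=(h^{j+1})'/(j+1)$ with $j<2k$, so they lie in $V$. Since $\rho$ takes values in the subspace $K$, so does $\rho'$.

Let $V^2$ be the span of the products of two elements of $V$. By (3), $Q(e'\varphi)=0$ for every $\varphi\in V^2$. Hence

$$Q_s(\varphi):=Q\big(E_s(\theta,h(\theta))\,\varphi\big)\qquad(\varphi\in V^2)$$

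is the same functional for all $\theta\in\Omega$. By (4), $Q=\sum_sQ_s$ on $V^2$.

*Step 3: each $Q_s$ acts as at most one class.* For $\theta\in\Omega$, equations (3) and (4) give $Q_s((h(\theta)-\zeta_s(\theta))^k\varphi)=0$ for all $\varphi\in V$. Consider the algebraic set of pairs $(\theta,[\xi:\omega])\in\mathbb C\times\mathbb P^1$ satisfying

$$Q_s\big((\xi h(\theta)+\omega)^k\varphi\big)=0\quad\text{for all }\varphi\in V.$$

Because $\mathbb P^1$ is projective, the projection of this set to $\mathbb C$ is Zariski closed. It contains $\Omega$, so it is all of $\mathbb C$.

In particular the projection contains each $l\in\{1,\dots,m\}$, where $h(l)=y_l$ takes only the values 0 and 1. There

$$(\xi y_l+\omega)^k=\omega^k+\big((\xi+\omega)^k-\omega^k\big)y_l,$$

and the two coefficients on the right are not both zero. So either $Q_s$ vanishes on $V$, or there are numbers $\kappa_1,\dots,\kappa_m$ with

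$$Q_s(y_l\varphi)=\kappa_lQ_s(\varphi)\qquad\text{for all }l\text{ and all }\varphi\in V.$$

In the second case put $\mu=Q_s(1)$. Then $Q_s(y_l)=\mu\kappa_l$ and $Q_s(y_iy_j)=\mu\kappa_i\kappa_j$. If $\mu=0$, then $Q_s$ vanishes on every $y_l$. If $\mu\neq0$, apply $Q_s$ to the identities $y_l^2=y_l$ and to the gate identities $y_l=1-y_iy_j$. The $\kappa_l$ satisfy the same identities, so $\kappa_l=y_l(a)$ for the class $a=(\kappa_1,\dots,\kappa_n)$.

Thus, on the functions $y_l$, each $Q_s$ is a multiple of evaluation at one class. Sum over $s$, merge repeated classes, take real parts, and discard zero coefficients. □

A real test may nearly cancel the wall without cancelling it exactly. The next lemma handles this. Write $\|g\|=\max_a|g(a)|$, and let $\mathcal I$ be the finite set of integer valued $g\in\mathcal F$ with $\|g\|\le2MD$. This set spans $\mathcal F$ and contains every possible $f\psi$.

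**Lemma 6** *For every functional $Q$ on $\mathcal F$ there is a list of $d_0+1$ functionals with the following property. For every $\tau\ge0$, some $Q'$ in the list vanishes on all $g\in\mathcal I$ with $|Q(g)|\le\tau$, and satisfies $|Q(g)-Q'(g)|\le H\tau\|g\|$ for all $g\in\mathcal F$.*

**Proof** Choose a basis $g_1,\dots,g_{d_0}$ from $\mathcal I$ greedily, with $g_i$ minimizing $|Q|$ outside the span of its predecessors. The values $|Q(g_i)|$ are nondecreasing. For $0\le i\le d_0$, let the $i$th functional in the list vanish on $g_1,\dots,g_i$ and agree with $Q$ on the other basis elements.

Given $\tau$, let $i$ be the number of basis elements with $|Q(g_j)|\le\tau$, and take the $i$th functional. By the greedy choice, $g_1,\dots,g_i$ span every $g\in\mathcal I$ with $|Q(g)|\le\tau$.

On some $d_0$ classes, the basis forms a nonsingular integer matrix. By Cramer's rule, the coefficients of any $g\in\mathcal F$ are at most $d_0!\,(2MD)^{d_0-1}\|g\|$ in absolute value. Hence $|Q(g)-Q'(g)|\le(2MDd_0)^{d_0}\tau\|g\|\le H\tau\|g\|$. □

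Now fix a DAG of size at most $S$, and fix the list of Lemma 6 for each $Q_v$. These lists do not depend on the input. Call $f$ *good* if every listed functional that vanishes on all of the $f\psi$ has rank at most $k$.

**Lemma 7** *The function $f$ is good with probability at least $1-1/50$.*

**Proof** Let $Q'$ have rank greater than $k$. If it vanishes on all $f\psi$, then the rows of its matrix, weighted by $r_1,\dots,r_D$, sum to zero. Some $k$ rows other than the first are linearly independent modulo the first. Their weights are therefore determined by the remaining $r_i$ with $i\ge2$. So the event has probability at most $M^{-k}$. A union bound gives $(d_0+1)SM^{-k}\le1/50$. □

Fix a good $f$. For each decision node $v$, put $\tau_v=\max_\psi|Q_v(f\psi)|$, and let $Q_v'$ be given by Lemma 6 with $\tau=\tau_v$. It vanishes on all $f\psi$, so it has rank at most $k$. Lemma 5 supplies a set $A_v$ of at most $k$ classes and coefficients $\mu_{v,a}$, both determined by $f$, with

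$$Q_v'(Y)=\sum_{a\in A_v}\mu_{v,a}Y(a).$$

For a leaf $v$, let $A_v$ consist of its label. We say that $v$ *mentions* the classes in $A_v$.

Let $\tilde Y(a)$ be the first nonzero term of $Y(a)$. That is, $\tilde Y(a)=\varepsilon^{\ell(a)+1}Y_{\ell(a)+1}(a)$ if $\ell(a)<L$, and $\tilde Y(a)=0$ otherwise. The *simplified test* at $v$ is $W_v\ge0$, where

$$W_v=Q_v(X_0)-c_v+\sum_{a\in A_v}\mu_{v,a}\tilde Y(a).$$

**Lemma 8** *Given a good $f$, with probability at least $1-1/50$ the simplified and original tests agree at every decision node.*

**Proof** Condition also on the layers, and fix $v$. Let $\tau_v'$ be the maximum of $|\mu_{v,a}|\varepsilon^{\ell(a)+1}$ over $a\in A_v$ with $\ell(a)<L$, or zero if there is no such $a$. Put $\tau^*=\max(\tau_v,\tau_v')$. Summing geometric series gives

$$\|Y\|\le2q^2G\varepsilon,\qquad 0\le Y(a)-\tilde Y(a)\le2q^2G\varepsilon^{\ell(a)+2},$$

and $Y(a)=\tilde Y(a)=0$ when $\ell(a)=L$. By Lemma 6,

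$$|Q_v(X)-c_v-W_v|\ \le\ 2q^2G\varepsilon\,(H\tau_v+k\tau_v')\ \le\ \tau^*/3.$$

If $\tau^*=0$, the tests agree. Otherwise they can differ only if $|W_v|\le\tau^*/3$.

Now $W_v$ is an affine function of the perturbations, and one of its coefficients has absolute value at least $\tau^*$. If $\tau^*=\tau_v$, this holds because $\sigma_\psi$ has coefficient $Q_v(f\psi)$. If $\tau^*=\tau_v'$, let $a$ attain that maximum and put $t=\ell(a)+1$. Since $kn<q$, some $z\in\Gamma(a)$ lies on the graph of no other class in $A_v$. Then $\sigma_{t,z}$ has coefficient $\mu_{v,a}\varepsilon^t|\Gamma(a)\cap R_t|$, and the last factor is at least 1.

With the other perturbations fixed, at most one of the $G$ values of this perturbation gives $|W_v|\le\tau^*/3$. A union bound over the nodes gives $S/G=1/50$. □

A *simplified path* starts at any node and follows the simplified tests. We now show that such paths are slow to find classes of high level.

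**Lemma 9** *Fix a good $f$ and any values of the perturbations. With probability at least $1-2/50$ over the layers, the following holds. If the simplified path from the root mentions a class of level $L$, then it has at least $2^{L'}$ nodes.*

**Proof** Define the *trace* of $a$ to be the sequence of sets $\Gamma(a)\cap R_t$ for $t\le\min(\ell(a)+1,L)$. The outcome of a simplified test is determined by the traces of the classes it mentions.

Fix a starting node $v$ and levels $0\le t<t'\le L$. Let $a_1,a_2,\dots$ be the distinct classes of level at least $t$ mentioned on the simplified path from $v$. List them in order of first appearance, using a fixed order within each node.

Condition on $R_1,\dots,R_t$. This determines which classes have level at least $t$, and it determines the traces of all the others. Reveal the remaining layers only on $\Gamma(a_1)$, then on $\Gamma(a_2)$, and so on. The first $i-1$ of these steps determine whether $a_i$ exists and which class it is.

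For $i\le B$, at least $q-Bn$ points of $\Gamma(a_i)$ are still unrevealed at that moment. So, given the earlier steps, $a_i$ has level at least $t'$ with probability at most $\bar p^{\,t'-t}$, where

$$\bar p=p^{1-Bn/q}\le p\Big(1+\frac{3Bn}q\Big)\le\frac12\Big(1-\frac1{2n}\Big). \tag{5}$$

Here we used $p\ge1/4$ and $4^x\le1+3x$ for $0\le x\le1$. We apply this bound twice.

First take $t'=t+1$. We have $B\bar p\le\beta-\beta/(4n)$ and $B\le4\beta$. The number of $a_1,\dots,a_B$ with level at least $t+1$ is stochastically dominated by a binomial variable with parameters $B$ and $\bar p$. By Hoeffding's inequality, it reaches $\beta$ with probability at most

$$\exp\Big(-\frac\beta{32n^2}\Big)=e^{-2kn}\le N^{-2k}.$$

There are at most $Sn\le nN^k$ pairs $(v,t)$, and $n/N\le1/50$. So, except with probability $1/50$:

(a) For every $v$ and $t<L$, fewer than $\beta$ of the first $B$ classes of level at least $t$ mentioned from $v$ onward have level at least $t+1$.

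Next take $v$ to be the root, $t=L'$ and $t'=L$. By (5), $\beta\bar p^{\,L-L'}\le1/50$. So, except with probability $1/50$:

(b) None of the first $\beta$ classes of level at least $L'$ mentioned from the root onward has level $L$.

Assume (a) and (b). Call a segment of a simplified path *$t$-rich* if it mentions at least $\beta$ distinct classes of level at least $t$.

Apply (a) at the first node of a $(t+1)$-rich segment. It shows that the segment mentions more than $B=2(\beta+k)$ classes of level at least $t$. Its shortest $t$-rich prefix mentions fewer than $\beta+k$ of them, since a node mentions at most $k$ classes. The rest of the segment is therefore $t$-rich as well.

So every $(t+1)$-rich segment splits into two $t$-rich segments. By induction, a $t$-rich segment has at least $2^t$ nodes. By (b), a path from the root that mentions a class of level $L$ is $L'$-rich. □

**Proof of Main Theorem**: It remains to show that the correct classes usually have level $L$. Fix $f$, and let $J$ count the classes of level $L$ in its zero set $Z$. Since $L\le n$,

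$$\mathbb EJ=|Z|\,p^L\ \ge\ \frac N{2MD}\,2^{-L}\Big(1-\frac1n\Big)^n\ \ge\ 100.$$

Two distinct graphs cover at least $2q-n$ points. So two given classes both have level $L$ with probability at most $p^{L(2-n/q)}\le p^{2L}(1+3n^2/q)$. Chebyshev's inequality gives

$$\Pr[J=0]\ \le\ \frac1{\mathbb EJ}+\frac{3n^2}q\ \le\ \frac1{50}.$$

Because $f$ is integer valued and $\varepsilon^{-1}>D^3G$, the function $X_0$ is zero on $Z$ and positive elsewhere. The function $Y$ is zero on the classes of level $L$ and positive elsewhere. Hence, when $J>0$, the minimum of $X$ is zero and every correct class has level $L$.

By Lemmas 7, 8 and 9, with probability at least $1-5/50=9/10$, all of the following hold: $f$ is good, the evaluation path equals the simplified path from the root, the conclusion of Lemma 9 holds, and $J>0$. On this event, a correct output means that the final leaf mentions a class of level $L$. The evaluation path then has at least $2^{L'}$ nodes, and by (2) this is at least $N/(dS^{1/k})$. □
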